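\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ii}{\mathrm i}
\newcommand{\db}{\bar\partial}
\newcommand{\re}{r_{\rm edge}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\erfc}{erfc}

\title{Extremes of the radial $2d$ Coulomb gas for $0<\beta\le2$:\\ existence and universality of the intermediate deviation function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the distance $r_{\max}$ from the origin to the farthest of the $N$ particles of a $2d$ Coulomb gas at inverse temperature $0<\beta\le2$. The confining potential is radial and continuous, and away from the origin it is $C^2$ with positive Laplacian, so that the gas fills a disk. For $\beta=2$ the radii of the particles can be replaced by independent variables. Lacroix-A-Chez-Toine, Grabsch, Majumdar and Schehr used this fact to find a universal intermediate deviation regime for $r_{\max}$. We prove that the phenomenon does not depend on integrability. For every $0<\beta\le 2$, at distances of order $N^{-1/2}$ from the edge, the logarithm of the distribution function of $r_{\max}$ is of order $\sqrt N$, and after rescaling it converges together with its derivative. The limiting rate function $\phi_\beta$ is convex and is the same for all these potentials. We determine its two tails, which show that for $\beta<2$ it is not a rescaling of the determinantal one. The proof combines a screening inequality, which lets us remove the bulk of the gas, with a gluing inequality for the strip that remains.
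\end{abstract}

\section{Introduction and the main results}

Log-gases are among the few strongly correlated systems whose extreme values can be analyzed precisely. On the line, the theory began at the solvable temperatures and now covers all of them: the rightmost particle has a limit law for every $\beta>0$ \cite{RRV}, and this law does not depend on the potential \cite{BEY}. In the plane, the precise published results on the farthest particle rely on exact solvability. This paper establishes one of them, the universal intermediate deviation regime of \cite{LGMS}, on a whole interval of temperatures.

We consider the joint density
\begin{equation}\label{gas}
P(z_1,\dots,z_N)\ \propto\ \prod_{i<j}|z_i-z_j|^\beta\prod_{i=1}^N e^{-\frac\beta2Nv(|z_i|)},\qquad z_i\in\C,
\end{equation}
and the distribution function $Q_N(w)=\PP(r_{\max}\le w)$ of $r_{\max}=\max_i|z_i|$. Throughout we assume:
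\begin{itemize}
\item[(V)] $v$ is continuous on $[0,\infty)$, it is $C^2$ on $(0,\infty)$ with $(rv')'>0$, and the equation $rv'(r)=2$ has a solution $\re$.
\end{itemize}
Examples are $v(r)=r^p$ with $p>0$. Under (V), the density \eqref{gas} is normalizable for large $N$, and the particles fill the disk of radius $\re$ with density $\rho_{\rm b}(r)=(rv')'/(4\pi r)$. The width of the edge, and the radius of the disk in units of this width, are
\[
\Delta_N=\big(2\pi N\rho_{\rm b}(\re)\big)^{-1/2},\qquad L=\frac{\re}{\Delta_N}.
\]
Thus $L$ is a constant multiple of $\sqrt N$. For $v(r)=r^2$ it equals $\sqrt{2N}$.

\subsection{The determinantal case}

For $\beta=2$ the set of radii has the law of a set of independent variables \cite{Kostlan}, and $Q_N$ is an explicit product. The typical fluctuations of $r_{\max}$ are of Gumbel type \cite{Rider,CP}; see \cite{MM} for recent refinements. Its left large deviations have speed $N^2$, with a rate that vanishes cubically at $\re$ \cite{CMV,CFLV}. These two regimes do not match. Lacroix-A-Chez-Toine, Grabsch, Majumdar and Schehr \cite{LGMS} found the regime that joins them:
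\begin{equation}\label{beta2}
-\frac1L\ln Q_N(\re+y\Delta_N)\ \longrightarrow\ \phi_I(y)=-\int_y^\infty\ln\Big(\frac12\erfc(-s)\Big)\,ds .
\end{equation}
They called $\phi_I$ the intermediate deviation function (IDF), showed that it does not depend on $v$, and traced it to the independence of the radii. For the Ginibre ensemble the same function appears in \cite[Section 15.5.2]{Forrester}.

\subsection{The case $0<\beta\le2$}

For $\beta<2$ the product formula is lost. The quantity $-\ln Q_N$ is the free energy needed to place a hard wall at the edge, so an IDF is a difference of two surface tensions. Surface terms of order $\sqrt N$ are predicted for general $\beta$ \cite{CFTW}, but the expansions of the free energy proved in \cite{LS,BBNY,AS} do not identify them. It is known that $r_{\max}\le\re+O(\sqrt{\ln N/N})$ with high probability \cite{Ameur}. We know of no published result on the existence of the limit in \eqref{beta2} for the gas \eqref{gas} with $\beta\ne2$.

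\begin{theorem}\label{main}
Let $0<\beta\le2$. There is a convex, strictly decreasing $C^1$ function $\phi_\beta:\R\to(0,\infty)$, depending only on $\beta$, such that for every $v$ satisfying {\rm(V)},
\begin{equation}\label{limit}
-\frac1L\ln Q_N(\re+y\Delta_N)\longrightarrow\phi_\beta(y),
\qquad
\frac{\Delta_N}{L}\,\frac{Q_N'}{Q_N}(\re+y\Delta_N)\longrightarrow-\phi_\beta'(y)
\end{equation}
as $N\to\infty$, uniformly for $y$ in compact sets.
\end{theorem}

The second limit says that the pressure of the gas on the wall is universal too. By \eqref{beta2}, $\phi_2=\phi_I$. We have no closed formula for $\beta<2$, but we can compute both tails.

\begin{theorem}\label{tails}
For $0<\beta\le2$,
\begin{align}
\phi_\beta(y)&=\frac\beta6|y|^3+\Big(2-\frac\beta2\Big)|y|\ln|y|+O(|y|), && y\to-\infty,\label{left}\\
\ln\phi_\beta(y)&=-\frac\beta2y^2+O(y), && y\to+\infty.\label{right}
\end{align}
\end{theorem}

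For $v(r)=r^2$ and $w=1+y/\sqrt{2N}$, the first term of \eqref{left} gives $L\phi_\beta(y)\approx\frac{2\beta}3N^2(1-w)^3$. This is the cubic onset of the large deviation rate of \cite{CMV}. By \eqref{right}, $L\phi_\beta(y)$ becomes of order one at $y\approx\sqrt{\ln N/\beta}$, which for $\beta=2$ is the center of the Gumbel law. These two comparisons are formal, since we prove \eqref{limit} only for bounded $y$.

The functions $\phi_\beta$ with $\beta<2$ are not rescalings of $\phi_I$. Indeed, suppose that $\phi_\beta(y)=a\,\phi_I(by+c)$. The right tail forces $b^2=\beta/2$. The cubic and quadratic terms of the left tail then force $ab=1$ and $c=0$. The logarithmic term forces $ab=2-\beta/2$, so $\beta=2$.

\subsection{Method and related work}

The first ingredient is a covariance inequality, Proposition~\ref{screen}. It shows that a radial change of the potential deep in the bulk has almost no effect on the cost of the wall. We use it to send all but $O(\sqrt N)$ particles to the origin. The remaining particles form a strip, whose \emph{entire} free energy is of surface order once suitably normalized. The second ingredient is a gluing inequality for such strips, Proposition~\ref{glue}, which yields a thermodynamic limit.

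The unweighted form of Proposition~\ref{screen} rests on known ideas. H\"ormander's estimate \cite{Hormander} was combined with circular symmetry by Berndtsson \cite{Berndtsson} and Cordero-Erausquelin \cite{Cordero}. Poincar\'e inequalities for the gas in a harmonic potential are proved by Chafa\"\i\ \cite{Chafai} for $\beta=2$ and by Rosenzweig \cite{Rosenzweig}. The latter paper uses a $\db$ estimate, invariance under a common rotation, and the removal of poles when the Vandermonde exponent is at most $2$. We need in addition a weight that follows each particle separately. The idea of weighting the components of a one-form is that of Helffer and Sj\"ostrand \cite{HS} for lattice spins; here it must be made compatible with collisions. Trial states made of independent neutral cells are classical \cite{LN}. For recent work on the bulk fluid phase, see \cite{BL}.

Section~\ref{sec:radii} contains estimates on the radii, and Section~\ref{sec:red} reduces the problem to the strip. The strip is studied in Section~\ref{sec:strip}, and the theorems are proved in Section~\ref{sec:proof}. Three technical proofs are in the appendices. Constants $c,C>0$ may depend on $\beta$ and $v$. Further dependence is shown by a subscript.

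\section{Estimates on the radii}\label{sec:radii}

We rescale so that $\re=1$ and write $z_i=e^{\zeta_i}$, where $\zeta_i=u_i+\ii\theta_i$ lies on the cylinder $\mathcal C=\C/2\pi\ii\mathbb Z$. Put
\[
p_j=2+\beta(j-1).
\]
A function $U\in C^2(\R)$ is \emph{admissible} if $U''>0$, $0\le U'(-\infty)<2$ and $U'(+\infty)>p_N$. Let $\PP_U$ be the law
\[
\frac1{Z(U)}\prod_{i<j}|z_i-z_j|^\beta\prod_ie^{-U(u_i)}\,d^2z_i .
\]
Under $\PP_U$, the $u_i$ have a density proportional to $\exp\big(\Psi(u)-\sum_iU(u_i)\big)$, where
\[
\Psi(u)=2\sum_iu_i+\ln\int\prod_{i<j}|z_i-z_j|^\beta\prod_i\frac{d\theta_i}{2\pi}.
\]
We compare $\Psi$ with
\begin{equation}\label{M}
M(u)=\max_{\pi\in S_N}\sum_ip_{\pi(i)}u_i=2\sum_iu_i+\beta\sum_{i<j}\max(u_i,u_j)=p_N\sum_iu_i-\beta\sum_{i<j}\min(u_i,u_j).
\end{equation}
Let $\varrho$ be the mean density of the $u_i$, of total mass $N$, and let $\mathcal N(b)=\#\{i:u_i>b\}$.

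\begin{lemma}\label{radial}
Let $U$ be admissible.
\begin{itemize}
\item[(a)] $\Psi$ is convex and $M\le\Psi\le M+C_N$. In particular $Z(U)<\infty$, and the $u_i$ have exponential tails.
\item[(b)] $\ln\varrho+U$ is convex, and its slope lies in $[2,p_N]$.
\item[(c)] If $\chi\in C^1(\R)$ and $\chi'$ has polynomial growth, then
\[
\E\sum_i(\chi U'-\chi')(u_i)\le\E\,M\big(\chi(u_1),\dots,\chi(u_N)\big).
\]
\item[(d)] For $b\in\R$ and $a>0$, \ $\E\,\mathcal N(b)\le1+\frac2\beta\big[(p_N-U'(b-a))_++2\pi/a\big]$.
\end{itemize}
\end{lemma}

\begin{proof}
An average of log-plurisubharmonic functions is log-plurisubharmonic. So $\Psi$ is a plurisubharmonic function of $\zeta$ that depends only on $u$, and hence it is convex. The upper bound in (a) follows from $|z_i-z_j|\le2\max(|z_i|,|z_j|)$. The lower bound follows from Jensen's inequality, since the angular mean of $\ln|z_i-z_j|$ is $\max(u_i,u_j)$.

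By convexity, for $h\in\R^N$,
\begin{equation}\label{rec}
\Psi(u+h)-\Psi(u)\le\lim_{t\to\infty}\frac{\Psi(u+th)-\Psi(u)}t\le M(h).
\end{equation}
Thus $\Psi$ is convex in each variable, with slope in $[2,p_N]$. Both properties survive the integration of $e^\Psi$ over the other variables, which gives (b). By integration by parts, the left side of (c) equals $\E\sum_i\chi(u_i)\partial_i\Psi$. Now \eqref{rec} gives (c).

For (d), take $\chi(-\infty)=0$ and $\chi'(u)=\frac2a\sin^2(\pi(b-u)/a)\mathbf 1_{[b-a,b]}(u)$. Then $\int\chi'=1$ and $\int(\chi'')^2/\chi'=4\pi^2/a^2$. Put $q=(p_N-U'(b-a))_+$. By (c) and the last expression in \eqref{M},
\[
\frac\beta2\,\E\int(\mathcal N^2-\mathcal N)\chi'\le\E\int\mathcal N\,(\chi''+q\chi').
\]
With $X^2=\E\int\mathcal N^2\chi'$, the Cauchy--Schwarz inequality gives $\frac\beta2(X^2-X)\le(2\pi/a+q)X$. Finally, $\E\,\mathcal N(b)\le X$.
\end{proof}

\subsection{Soft and hard walls}

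We pass to the edge variable $x=Lu$, and regard functions of $u$ as functions of $x$ when convenient. Let $\tilde\varrho$ be the mean density of the $x_i$, and set
\[
\tilde U(x)=U(x/L)-U(0)-p_Nx/L .
\]
By Lemma~\ref{radial}(b),
\begin{equation}\label{mono}
\tilde\varrho\,e^{\tilde U}\ \text{ is nonincreasing and log-convex.}
\end{equation}
Fix a large constant $A$, depending only on $\beta$ and $v$. An admissible $U$ is \emph{regular} if
\[
\tilde U'(x)\ge-A(1+|x|)\quad(x\le0),\qquad \tilde U'(x)\ge x/A-A\quad(x\ge0).
\]
Regular potentials form a convex set. This set is stable under adding a soft wall $tW_y$, where $t\ge0$ and
\[
W_y(x)=(x-y)_+^3 .
\]

\begin{lemma}\label{walls}
Let $U$ be regular, $L\ge1$, $y\in\R$ and $D=1+|y|$. Then
\begin{gather}
\tilde\varrho(y)\le CD^2L,\qquad\qquad \tilde\varrho(x)\le CL\,e^{-\tilde U(x)}\quad(x\ge0),\label{dens}\\
\E_{U+tW_y}\sum_iW_y(x_i)\le CD^8L\,(1+t)^{-4/3}\qquad(t\ge0).\label{soft}
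\end{gather}
\end{lemma}

\begin{proof}
Lemma~\ref{radial}(d) with $a=1/L$ gives $\E\,\#\{i:x_i>y-1\}\le CDL$. By \eqref{mono}, $\tilde\varrho(y)\le C\tilde\varrho(x)$ for $x\in[y-1/D,y]$. Integration over this interval gives the first bound in \eqref{dens}. The second follows from the first at $y=0$ and \eqref{mono}.

The left side of \eqref{soft} is nonincreasing in $t$. At $t=0$ it is at most $CD^4L$, by the bounds just proved. This settles the case $t\le D^3$. For $t\ge D^3$, apply \eqref{mono} and \eqref{dens} to $U+tW_y$. The left side of \eqref{soft} is then at most
\[
CD^2L\int_0^\infty s^3e^{ADs-ts^3}ds\le CD^2L\,t^{-4/3}.\qedhere
\]
\end{proof}

As $t\to\infty$, $\PP_{U+tW_y}$ converges to the law $\PP_U^y$ of the gas conditioned on $\max_ix_i\le y$. The mean densities converge pointwise on $(-\infty,y]$ to the conditioned density $\tilde\varrho^{\,y}$. Hence Lemma~\ref{walls} remains true in the presence of a hard wall at any position, and so does \eqref{mono} to the left of that wall. The cost of a hard wall is
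\[
\F_U(y)=-\ln\PP_U(\max_ix_i\le y)=\lim_{t\to\infty}\ln\frac{Z(U)}{Z(U+tW_y)},
\]
and it satisfies
\begin{equation}\label{contact}
\F_U'(y)=-\tilde\varrho^{\,y}(y),\qquad \F_U(+\infty)=0 .
\end{equation}
By \eqref{dens}, the functions $\F_U/L$ are locally bounded and locally Lipschitz, uniformly over regular $U$.

\subsection{The potential of the gas}

The gas \eqref{gas} corresponds to $U_N=\frac\beta2NV$, where $V(u)=v(e^u)$. We have $U_N'(0)=\beta N$ and $U_N''(0)=\beta L^2$. Since $V$ is convex and bounded at $-\infty$,
\begin{equation}\label{slope}
0\le U_N'(u)\le CN\min(1,1/|u|)\qquad(u<0).
\end{equation}
Choose $u_0\in(0,1)$ such that $V''\ge V''(0)/2$ on $[-u_0,u_0]$. On $[u_0,\infty)$ we replace $V$ by its second-order Taylor polynomial at $u_0$. Before and after this change, $U_N'-p_N\ge cN$ on $[u_0/2,\infty)$ for large $N$, so Lemma~\ref{radial}(b) gives $\E\,\mathcal N(u_0)\le Ne^{-cN}$. For $w\le e^{u_0}$, the change therefore multiplies $Q_N(w)$ by a factor $1+o(1)$ that does not depend on $w$. It has no effect on \eqref{limit}.

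From now on $U_N$ is the modified potential, $\F_N=\F_{U_N}$, and $N$ is large. Then $U_N$ is regular, and
\begin{equation}\label{UN}
\beta/2\le\tilde U_N''\le C\ \text{ on }[-u_0L,\infty),\qquad \tilde U_N(x)\to\beta x^2/2\ \text{ in }C^2_{\rm loc}(\R).
\end{equation}

\section{Reduction to a strip}\label{sec:red}

\subsection{Screening}

We write $\db=\frac12(\partial_u+\ii\partial_\theta)$ and $\Cov(F,G)=\E F\bar G-\E F\,\E\bar G$. The following inequality is proved in Appendix~\ref{app:screen}.

\begin{proposition}\label{screen}
Let $0<\beta\le2$, let $U$ be admissible, and let $k\ge0$ be an integer. Let each of $f,g$ be a $C^1$ function of $u$ multiplied by $e^{-\ii k\theta}$. Assume that $F=\sum_if(\zeta_i)$ and $G=\sum_ig(\zeta_i)$ belong to $L^2(\PP_U)$. Let $\psi(u)$ be bounded and Lipschitz, with $|\psi'|\le\delta\sqrt{U''}$ for some $0\le\delta<1$. Then
\[
|\Cov(F,G)|\le\frac1{1-\delta^2}\Big(\E\sum_i\frac{e^{2\psi}|2\db f|^2}{U''}(\zeta_i)\Big)^{1/2}\Big(\E\sum_i\frac{e^{-2\psi}|2\db g|^2}{U''}(\zeta_i)\Big)^{1/2},
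\]
whenever both expectations on the right are finite.
\end{proposition}

Radial correlations thus decay exponentially in the distance $\int\sqrt{U''}\,du$. This lets us compare the costs of the wall in two potentials.

\begin{lemma}\label{compare}
Let $U_0,U_1$ be regular, with $U_1-U_0$ of polynomial growth, and put $U_\tau=(1-\tau)U_0+\tau U_1$. Let $\psi(u)$ be bounded and Lipschitz, equal to $0$ for $u\ge y/L$, with $|\psi'|^2\le\frac14\min(U_0'',U_1'')$. Suppose that for all $t>0$ and $0<\tau<1$,
\[
\E_{U_\tau+tW_y}\sum_i\frac{e^{-2\psi}(U_1'-U_0')^2}{U_\tau''}(u_i)\le\mathcal B(\tau)<\infty .
\]
Then
\[
|\F_{U_1}(y)-\F_{U_0}(y)|\le C(1+|y|)^4\sqrt L\int_0^1\sqrt{\mathcal B(\tau)}\,d\tau .
\]
\end{lemma}

\begin{proof}
We have
\[
\partial_\tau\partial_t\ln Z(U_\tau+tW_y)=\Cov\Big(\sum_iW_y(x_i),\ \sum_i(U_1-U_0)(u_i)\Big).
\]
Apply Proposition~\ref{screen} to $U_\tau+tW_y$, with $k=0$ and $\delta=1/2$. Where $W_y>0$, we have $\psi=0$ and $(W_y')^2/(tW_y'')=3W_y/(2t)$. By \eqref{soft}, the covariance is at most
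\[
C(1+|y|)^4\sqrt L\;t^{-1/2}(1+t)^{-2/3}\sqrt{\mathcal B(\tau)}
\]
in absolute value. Integrate over $t>0$ and $0<\tau<1$.
\end{proof}

\subsection{Removing the bulk}

Fix a width $\ell\ge5$. Define $\Phi\in C^2(\R)$ by $\Phi(0)=0$ and
\[
\Phi'(x)=\begin{cases}\beta x,&x\ge-\ell,\\ -2\beta\ell+\beta\ell^2/|x|,&x\le-\ell.\end{cases}
\]
For an integer $n$, put $\kappa=n/(2\ell)$. The \emph{strip gas} is the gas of $n$ particles with potential
\begin{equation}\label{strip}
(p_n+\beta/2)\,u+\Phi(\kappa u).
\end{equation}
This potential is admissible for $n$ particles, since its slope at $-\infty$ is $2-\beta/2$. It does not involve $v$. For the strip gas, define
\[
\phi_{\ell,n}(y)=-\frac1\kappa\ln\PP\big(\max_i\kappa u_i\le y\big).
\]

\begin{proposition}\label{reduce}
There is $\ell_0=\ell_0(\beta)\ge 5$ with the following property. If $\ell\ge\max(\ell_0,5|y|)$, and $n=n(N)$ is such that $\kappa/L\to1$, then
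\[
\limsup_{N\to\infty}\Big|\frac{\F_N(y)}L-\phi_{\ell,n}(y)\Big|\le Ce^{-c\ell}.
\]
\end{proposition}

\begin{proof}
Put $y_N=yL/\kappa$. By the Lipschitz bound after \eqref{contact}, we may replace $\F_N(y)$ by $\F_N(y_N)$. All wall costs below are evaluated at $y_N$.

Let $U^\infty(u)=(p_N+\beta/2)u+\Phi(\kappa u)$. Its slope at $-\infty$ is $p_{N-n}+\beta/2$, so it is not admissible. We truncate it at depth $R\ge1$ by setting $U^R(0)=0$ and
\[
(U^R)'(u)=\sigma(u/R)\,(U^\infty)'(u),\qquad
\sigma(s)=\begin{cases}1,&s\ge-1,\\ 2|s|/(1+s^2),&s\le-1.\end{cases}
\]
Then $U^R=U^\infty$ on $[-R,\infty)$. For large $N$, the potential $U^R$ is regular with a constant independent of $R$ and $\ell$. For $u\le-1$ this uses only $(U^R)'\ge0$ and $p_N\le CL^2$. Moreover,
\begin{equation}\label{UR}
(U^R)''(u)\ge\frac c{1+u^2},\qquad 0\le(U^R)'(u)\le CN\min(1,R/|u|)\qquad(u<0).
\end{equation}

We need a crude moment bound. If an admissible potential has slope at most $1$ on $(-\infty,-B]$, with $B\ge1$, then $\varrho(u)e^{-u}$ is nondecreasing there by Lemma~\ref{radial}(b). Hence
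\begin{equation}\label{crude}
\E\sum_{u_i\le0}(1+u_i^2)\le CNB^2 .
\end{equation}
By \eqref{slope} and \eqref{UR}, we can take $B=CNR$ for all potentials used below.

Let $c_1=\sqrt{\beta/8}$ and $\ell_0=24/c_1$. For $r\ge u_0$, let $\psi_r$ be the continuous function that vanishes for $x\ge y_N$, is constant for $x\le-rL$, and satisfies
\[
\frac{d\psi_r}{dx}=-c_1\min(1,\ell/|x|)\qquad(-rL<x<y_N).
\]
Since $|y_N|\le\ell/4$,
\begin{equation}\label{psi}
\psi_r\ge\frac{c_1\ell}4\Big(1+\ln\frac{2|x|}\ell\Big)\qquad(-rL\le x\le-\ell/2).
\end{equation}
In particular, $e^{-2\psi_r}\le C_\ell(rL)^{-12}$ for $u\le-r$.

\emph{Step 1: from $U_N$ to $U^1$.} Apply Lemma~\ref{compare} with $U_0=U_N$, $U_1=U^1$ and $\psi=\psi_{u_0}$. This weight is allowed, because both potentials satisfy $\tilde U''\ge\frac\beta2\min(1,\ell^2/x^2)$ for $x\ge-u_0L$. We split the sum that defines $\mathcal B(\tau)$ into three regions.

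For $x\ge-\ell/2$, the difference $\tilde U_1'-\tilde U_0'$ tends to zero locally uniformly and is at most $C(1+|x|)$ in absolute value. Also $\tilde U_\tau''\ge\beta/2$. By \eqref{dens}, this region contributes $o(L)$, uniformly in $t$ and $\tau$.

For $-u_0L\le x\le-\ell/2$, we have $|\tilde U_1'-\tilde U_0'|\le C|x|$ and $\tilde U_\tau''\ge c/x^2$. By \eqref{dens} and \eqref{psi}, this region contributes at most
\[
CL\int_{\ell/2}^\infty s^6(2es/\ell)^{-c_1\ell/2}\,ds\le CL\,\ell^7e^{-c_1\ell/2}.
\]

For $u\le-u_0$, we use $|U_1'-U_0'|\le CN$, the bound $U_\tau''\ge c\tau/(1+u^2)$, and \eqref{crude}. This region contributes at most $C_\ell\,\tau^{-1}L^{-12}N^5\le C_\ell\,\tau^{-1}L^{-2}$.

Since $1+|y_N|\le\ell$, Lemma~\ref{compare} gives $|\F_N-\F_{U^1}|\le CLe^{-c\ell}+o(L)$.

\emph{Step 2: from $U^R$ to $U^{2R}$.} These potentials differ only for $u\le-R$. With $\psi=\psi_R$, the bounds \eqref{UR} and \eqref{crude} allow $\mathcal B=C_\ell(RL)^{-12}N^5R^2$. Therefore
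\[
|\F_{U^R}-\F_{U^{2R}}|\le C_\ell\,L^{-1/2}R^{-5}.
\]
The sum of these errors over $R=1,2,4,\dots$ tends to zero as $N\to\infty$.

\emph{Step 3: the limit $R\to\infty$ at fixed $N$.} By Lemma~\ref{radial}(a), the law of the set $\{u_i\}$ under $\PP_{U^R}$ is at most $C_N$ times the law of a set of independent variables with densities proportional to $e^{p_ju-U^R(u)}$, $1\le j\le N$. These functions increase with $R$ to $e^{p_ju-U^\infty(u)}$. The limit is integrable at $+\infty$ for all $j$, and at $-\infty$ exactly when $j>N-n$. So the $n$ largest $u_i$ are tight, and the others tend to $-\infty$ in probability.

Consider the event that $n$ of the $u_i$ lie in $[-B,B]$ and the others lie below $-B'$, where $B'\ge B+1$. On this event the interaction between the two groups equals
\[
\big(1+O_N(e^{B-B'})\big)\prod_{\text{outer }i}|z_i|^{\beta(N-n)} .
\]
Let $R\to\infty$, then $B'\to\infty$, then $B\to\infty$. The law of the outer particles converges in total variation to the gas with potential $U^\infty(u)-\beta(N-n)u$, which is \eqref{strip}. Hence $\F_{U^R}(y_N)\to\kappa\,\phi_{\ell,n}(y)$. The three steps together prove the proposition.
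\end{proof}

\section{The strip gas}\label{sec:strip}

In this section and in Appendices~\ref{app:seam} and~\ref{app:free}, we write $x=\kappa u$. Let $h(\zeta)=\ln|2\sinh(\zeta/2)|$. Since $\ln|z_i-z_j|=h(\zeta_i-\zeta_j)+(u_i+u_j)/2$, the strip gas with a hard wall at $y\in[-\ell/5,\infty]$ is the Gibbs measure associated with
\begin{equation}\label{Zn}
Z_n(y)=\frac1{n!}\int_{x_i\le y}\exp\Big(\beta\sum_{i<j}h(\zeta_i-\zeta_j)\Big)\prod_ie^{-\Phi(x_i)-\beta\ell x_i}\,dx_i\frac{d\theta_i}{2\pi},\qquad \zeta_i=\frac{2\ell x_i}n+\ii\theta_i .
\end{equation}
The one-body weight does not depend on $n$. This is the reason for the linear term in \eqref{strip}. Put
\[
a_n(y)=\frac1n\ln Z_n(y)+\Big(1-\frac\beta2\Big)\ln n,
\qquad\text{so that}\qquad
\phi_{\ell,n}(y)=2\ell\big(a_n(\infty)-a_n(y)\big).
\]

\begin{proposition}\label{glue}
For $y\in[-\ell/5,\infty]$, all large $n$ and all integers $m\ge2$,
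\[
a_{mn}(y)\ge a_n(y)-C_\ell\,n^{-1/7}\ln n .
\]
\end{proposition}

\begin{proof}
Restrict the integral $Z_{mn}(y)$ to configurations with exactly $n$ particles in each of $m$ equal angular sectors. Write the particles of sector $b\in\{0,\dots,m-1\}$ as $(\zeta_i^b+2\pi\ii b)/m$, with $\theta_i^b\in[0,2\pi)$. This change of variables preserves the coordinates $x$. It gives
\[
Z_{mn}(y)\ge m^{-mn}Z_n(y)^m\,\E\,e^{\beta\Sigma}\ge m^{-mn}Z_n(y)^me^{\beta\E\Sigma}.
\]
Here $\zeta^0,\dots,\zeta^{m-1}$ are independent copies of the $n$-particle gas, and $\Sigma$ is the sum of $h$ over all pairs of the glued configuration, minus the corresponding sums for the $m$ copies.

The factorization of $e^\zeta-1$ over the $m$-th roots of unity gives
\[
J(\zeta):=\sum_{b=1}^{m-1}h\Big(\frac{\zeta+2\pi\ii b}m\Big)=h(\zeta)-h(\zeta/m),\qquad J(0)=\ln m .
\]
Let $\rho$ be the mean of the measure $\sum_i\delta_{\zeta_i}$ for one copy. Pairs within the same sector contribute $-\frac m2\E\sum_{i\ne j}J(\zeta_i-\zeta_j)$ to $\E\Sigma$. Pairs in different sectors contribute $\frac m2\iint J(\zeta-\zeta')\,d\rho\,d\rho$. Hence
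\[
\E\Sigma=\frac m2\big(n\ln m-\mathcal E(J)\big),\qquad
\mathcal E(J):=\E\sum_{i,j}J(\zeta_i-\zeta_j)-\iint J(\zeta-\zeta')\,d\rho(\zeta)\,d\rho(\zeta').
\]
The terms in $\ln m$ match the normalization of $a_n$, and we obtain
\[
a_{mn}(y)\ge a_n(y)-\frac\beta{2n}\,\mathcal E(J).
\]
Appendix~\ref{app:seam} shows that $\mathcal E(J)\le C_\ell\,n^{6/7}\ln n$, uniformly in $m$.
\end{proof}

We also need bounds on the free energy itself. They are proved in Appendix~\ref{app:free}.

\begin{lemma}\label{free}
For $\ell\ge5$ and $y\in[-\ell/5,\infty]$, the sequence $a_n(y)$ is bounded. For $-\ell/5\le y\le-1$,
\[
\limsup_{n\to\infty}\Big|\phi_{\ell,n}(y)-\frac\beta6|y|^3-\Big(2-\frac\beta2\Big)|y|\ln|y|\Big|\le C\ell .
\]
\end{lemma}

\section{The intermediate deviation function}\label{sec:proof}

\subsection{Existence and universality}

Fix $y$ and $\ell\ge\max(\ell_0,5|y|)$. Let $a^*(\cdot)=\limsup_na_n(\cdot)$, which is finite by Lemma~\ref{free}, and put
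\[
\phi^{(\ell)}(y)=2\ell\big(a^*(\infty)-a^*(y)\big).
\]
Let $\varepsilon>0$. By Proposition~\ref{glue}, there is $n_1$ such that $a_n(y)\ge a^*(y)-\varepsilon$ for all multiples $n$ of $n_1$. There is likewise $n_2$ for the wall at $\infty$. Along the multiples of $n_1n_2$, every limit point of $\phi_{\ell,n}(y)$ is therefore within $2\ell\varepsilon$ of $\phi^{(\ell)}(y)$.

Apply Proposition~\ref{reduce}, taking for $n(N)$ a multiple of $n_1n_2$ nearest to $2\ell L$. Letting $\varepsilon\to0$, we obtain
\begin{equation}\label{approx}
\limsup_{N\to\infty}\Big|\frac{\F_N(y)}L-\phi^{(\ell)}(y)\Big|\le Ce^{-c\ell}.
\end{equation}
Since $\ell$ can be arbitrarily large, $\F_N(y)/L$ converges, and its limit is
\[
\phi_\beta(y):=\lim_{\ell\to\infty}\phi^{(\ell)}(y).
\]
The right side does not involve $v$. The convergence is locally uniform by the Lipschitz bound after \eqref{contact}. The radius $1+y\Delta_N$ corresponds to $x=L\ln(1+y/L)=y+o(1)$, so the first limit in \eqref{limit} follows.

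\subsection{Convexity and convergence of the derivative}

Proposition~\ref{screen} with $\psi=0$ and $\delta=0$ gives
\[
\partial_y^2\ln Z(U_N+tW_y)=\Var\Big(t\sum_iW_y'(x_i)\Big)-t\,\E\sum_iW_y''(x_i)\le0 .
\]
Letting $t\to\infty$ shows that $\F_N$ is convex.

For a bound in the other direction, let $\chi$ be a translate of a fixed smooth function, with $\chi=0$ on $(-\infty,y-1]$ and $\chi(y)=1$. For small $|s|$, the map $x\mapsto x+s\chi(x)$ sends $(-\infty,y]$ onto $(-\infty,y+s]$. Write $\boldsymbol\chi=(\chi(x_i)/L)_i$. This change of variables and Jensen's inequality give
\[
\F_N(y)-\F_N(y+s)\ge\E_{U_N}^y\Big[\Psi(u+s\boldsymbol\chi)-\Psi(u)-\sum_i\big(U_N(u_i+s\boldsymbol\chi_i)-U_N(u_i)\big)+\sum_i\ln\big(1+s\chi'(x_i)\big)\Big].
\]
Add the inequalities for $s$ and $-s$. The terms in $\Psi$ have a nonnegative sum, by convexity. By \eqref{UN} and \eqref{dens}, the sum of the other terms is at least $-Cs^2(1+|y|)^2L$. Hence
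\[
0\le\F_N(y+s)+\F_N(y-s)-2\F_N(y)\le Cs^2(1+|y|)^2L .
\]
So the functions $\F_N'/L$ are uniformly Lipschitz on compact sets. It follows that $\phi_\beta$ is convex and $C^1$, and that $\F_N'/L\to\phi_\beta'$ locally uniformly. This is the second limit in \eqref{limit}.

\subsection{Asymptotic behaviors}

The left tail \eqref{left} follows from Proposition~\ref{reduce} and Lemma~\ref{free} with $\ell=5|y|$.

For $y\ge0$, the relations \eqref{contact}, \eqref{dens} and \eqref{UN} give, by dominated convergence,
\[
\phi_\beta(y)\le C\int_y^\infty e^{-\beta x^2/2}dx .
\]
For the lower bound, use \eqref{left} to fix $y_0<0$ with $\phi_\beta(y_0)>\phi_\beta(0)+1$. Let $N$ be large, $y\ge0$ and $T>0$. By \eqref{soft} in the presence of a hard wall at $y$,
\[
L\le\F_N(y_0)-\F_N(y)=\int_0^\infty\E^y_{U_N+tW_{y_0}}\sum_iW_{y_0}(x_i)\,dt\le T\,\E^y_{U_N}\sum_iW_{y_0}(x_i)+CLT^{-1/3}.
\]
Taking for $T$ a large constant gives $\E^y_{U_N}\sum_iW_{y_0}(x_i)\ge cL$.

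The function $\Gamma=\tilde\varrho^{\,y}e^{\tilde U_N}$ is nonincreasing, so this expectation is at most $C\,\Gamma(y_0)$. Hence $\Gamma(y_0)\ge cL$, while $\Gamma(y_0-1)\le CL$ by \eqref{dens}. By log-convexity,
\[
\Gamma(y)\ge\Gamma(y_0)\Big(\frac{\Gamma(y_0)}{\Gamma(y_0-1)}\Big)^{y-y_0}\ge L\,e^{-C(1+y)}.
\]
Now \eqref{contact} gives $-\phi_\beta'(y)\ge e^{-\beta y^2/2-C(1+y)}$ for all $y\ge0$. This proves \eqref{right}. Together with convexity, it shows that $\phi_\beta$ is positive and strictly decreasing on $\R$. The proofs of Theorems~\ref{main} and~\ref{tails} are complete.

\section{Conclusion}

The intermediate deviation regime was discovered through the independence of the radii, but it does not need that independence. For $0<\beta\le2$ and potentials satisfying (V), it follows from two properties of the gas. Screening decouples the edge from the bulk, and the free energy of the edge is asymptotically additive along the circle. The result is a one-parameter family of universal functions $\phi_\beta$. By \eqref{approx}, each of them is approximated by the free energies of strips, with an error exponentially small in the width.

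Our restrictions on $\beta$ and on the symmetry of the potential come mainly from the last step of Appendix~\ref{app:screen}, where a holomorphic function is shown to be constant. That step fails for $\beta>2$, because double poles become square integrable. It also fails for annular droplets and for non-radial potentials. We make no claim in those cases.

\appendix

\section{Proof of the screening inequality}\label{app:screen}

Let $\Omega\subset\mathcal C^N$ be the set of configurations of distinct points. With respect to Lebesgue measure in $\zeta$, the law $\PP_U$ has density $e^{-\varphi_0}$, where
\[
\varphi_0=\sum_i\big(U(u_i)-2u_i\big)-\beta\sum_{i<j}\ln|z_i-z_j|+\text{const}.
\]
The interaction is pluriharmonic on $\Omega$. So the matrix $(\partial_i\db_j\varphi_0)$ is diagonal, with entries $U''(u_i)/4$.

\subsection{The Bochner--Kodaira identity}

We use the following standard facts; see \cite[Chapter VIII]{Demailly} and \cite{Siu}. Let $\varphi$ be smooth on $\Omega$, and suppose that $\omega=\ii\partial\db\varphi$ is a complete K\"ahler metric. Identify functions and $(0,1)$-forms with $(N,0)$-forms and $(N,1)$-forms, by multiplying with $d\zeta_1\wedge\dots\wedge d\zeta_N$. Their squared norms are then $\int|\cdot|^2e^{-\varphi}$, with Lebesgue measure. The pointwise norm of a $(0,1)$-form is computed with the inverse of the matrix $(\partial_i\db_j\varphi)$.

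Smooth compactly supported $(N,1)$-forms are dense in $\operatorname{Dom}\db\cap\operatorname{Dom}\db^*$ for the graph norm. On this domain,
\[
\|\db\alpha\|^2+\|\db^*\alpha\|^2=\|\bar\nabla\alpha\|^2+\|\alpha\|^2,
\]
where $\bar\nabla$ is the $(0,1)$ part of the covariant derivative. The curvature term is $\|\alpha\|^2$ because the curvature of the weight is $\omega$ itself. Thus $\Box=\db\db^*+\db^*\db\ge1$.

Let $\Pi$ be the orthogonal projection onto holomorphic functions. If $F$ and $\db F$ are square integrable, then $\alpha=\Box^{-1}\db F$ satisfies
\begin{equation}\label{hodge}
F-\Pi F=\db^*\alpha,\qquad\langle\bar\nabla\alpha,\bar\nabla\gamma\rangle+\langle\alpha,\gamma\rangle=\langle\db F,\gamma\rangle
\end{equation}
for all $\gamma$ in the above domain.

\subsection{A complete metric}

Let $0<\varepsilon<1$. Choose a smooth $U_\varepsilon$ with $U''+\varepsilon\le U_\varepsilon''\le U''+2\varepsilon$, having the same value and slope at $0$ as $U$. Fix a smooth convex function $b$ that vanishes on $(-\infty,0]$ and has $b''=1$ on $[1,\infty)$. Put
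\[
\varphi_\varepsilon=\varphi_0+\sum_i(U_\varepsilon-U)(u_i)+\sum_{i<j}b\Big(\ln\frac\varepsilon{|\zeta_i-\zeta_j|}\Big),
\]
with distances measured on the cylinder. Then $\varphi_\varepsilon$ is smooth, $\varphi_\varepsilon\ge\varphi_0$, and $\varphi_\varepsilon\to\varphi_0$ locally uniformly on $\Omega$ as $\varepsilon\to0$.

The metric $\omega=\ii\partial\db\varphi_\varepsilon$ dominates $\ii\partial\db\varphi_0$ and a positive multiple of the flat metric. Near $\zeta_i=\zeta_j$, it also dominates a positive multiple of $|d(\zeta_i-\zeta_j)|^2/|\zeta_i-\zeta_j|^2$. Hence it is complete.

\subsection{Weights that agree on colliding particles}

Let $\eta=\varepsilon\operatorname{Lip}(\psi)$ and $s_i=\psi(u_i)$. Define $(\psi_1,\dots,\psi_N)$ as the minimizer over $t\in\R^N$ of
\[
\frac12\sum_i(t_i-s_i)^2+\eta\sum_{i<j}|t_i-t_j| .
\]
This is a proximal map, so it is $1$-Lipschitz in $s$ for the Euclidean norm. The optimality condition is $s_i=\psi_i+\eta\sum_{l\ne i}\sigma_{il}$, where $\sigma_{il}$ is a subgradient of $|\cdot|$ at $\psi_i-\psi_l$. In particular $|\psi_i-s_i|\le N\eta$. If $\psi_i>\psi_j$, then $\sigma_{il}\ge\sigma_{jl}$ for $l\ne i,j$, and $\sigma_{ij}-\sigma_{ji}=2$. In that case $s_i-s_j>2\eta$. Therefore
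\begin{equation}\label{fuse}
|\zeta_i-\zeta_j|<2\varepsilon\quad\Longrightarrow\quad\psi_i=\psi_j .
\end{equation}
Each $\psi_i$ is $\delta$-Lipschitz in the coordinates $\int_0^{u_j}\sqrt{U''}$. So, almost everywhere,
\[
|\db\psi_i|^2\le\sum_j\frac{(\partial\psi_i/\partial u_j)^2}{U''(u_j)}\le\delta^2 .
\]

Let $T$ be the operator on forms that multiplies the coefficient of $d\bar\zeta_i$ by $e^{\psi_i}$. At a given point of $\Omega$, group the particles into clusters, the connected components for the relation $|\zeta_i-\zeta_j|<2\varepsilon$. Near that point $\omega$ is a product metric over the clusters, because the pair terms vanish at distances above $\varepsilon$. By \eqref{fuse}, all $\psi_i$ in a cluster $S$ equal one function $\psi_S$ there. Thus, locally,
\[
T=\sum_Se^{\psi_S}P_S,
\]
where the $P_S$ are parallel orthogonal projections. In particular, $T$ is self-adjoint, and $T^2$ preserves the domain in \eqref{hodge}. Pointwise,
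\[
\operatorname{Re}\langle\bar\nabla\alpha,\bar\nabla T^2\alpha\rangle=\sum_S\Big(|\bar\nabla(e^{\psi_S}P_S\alpha)|^2-|\db\psi_S|^2|e^{\psi_S}P_S\alpha|^2\Big)\ge-\delta^2|T\alpha|^2 .
\]
Taking $\gamma=T^2\alpha$ in \eqref{hodge} gives $(1-\delta^2)\|T\alpha\|\le\|T\db F\|$. Hence, for the weight $\varphi_\varepsilon$,
\begin{equation}\label{epsbound}
|\langle F-\Pi_\varepsilon F,G\rangle|=|\langle\alpha,\db G\rangle|\le\frac{\|T\db F\|\,\|T^{-1}\db G\|}{1-\delta^2}.
\end{equation}
Since $\omega\ge\ii\partial\db\varphi_0$ and $\varphi_\varepsilon\ge\varphi_0$, the right side is at most $e^{2N\eta}$ times the bound claimed in Proposition~\ref{screen}.

\subsection{The holomorphic part}

The functions $H_\varepsilon=\Pi_\varepsilon F$ are holomorphic on $\Omega$ and symmetric in the particles. Like $F$, they satisfy $H_\varepsilon(e^{\ii\theta}z)=e^{-\ii k\theta}H_\varepsilon(z)$. Also $\int|H_\varepsilon|^2e^{-\varphi_\varepsilon}\le\E|F|^2$. So a subsequence converges locally uniformly, as $\varepsilon\to0$, to a holomorphic $H\in L^2(\PP_U)$ with the same symmetries. By the Cauchy--Schwarz inequality outside compact sets,
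\[
\int H_\varepsilon\bar G_1e^{-\varphi_\varepsilon}\to\E\,H\bar G_1\qquad\text{for every }G_1\in L^2(\PP_U).
\]
Taking $G_1=1$ gives $\E H=\E F$.

Near a generic point of $\{z_i=z_j\}$, expand $H$ in a Laurent series in $w=z_i-z_j$, with $z_i+z_j$ and the other variables fixed. By symmetry only even powers occur. The weight is comparable to $|w|^\beta$, and $|w|^{\beta-4}$ is not locally integrable because $\beta\le2$. So no negative power occurs.

Near a generic point of $\{z_i=0\}$, the density with respect to Lebesgue measure in $z$ is bounded below, because $U'\ge0$. This singularity is removable as well. What remains has codimension two, so $H$ is entire. An entire function that is homogeneous of degree $-k\le0$ is constant. Therefore $H=\E F$, and letting $\varepsilon\to0$ in \eqref{epsbound} proves Proposition~\ref{screen}. \qed

\section{The error in the gluing inequality}\label{app:seam}

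We work with the strip gas with a hard wall at $y\in[-\ell/5,\infty]$.

\subsection{Density fluctuations}

We first show that, for $k\in\mathbb Z$ and $\xi\in\R$,
\begin{equation}\label{S}
\mathcal S(k,\xi):=\Var\sum_ie^{\ii\xi u_i-\ii k\theta_i}\le C_\ell\,(k^2+\xi^2).
\end{equation}
By complex conjugation we may assume $k\ge0$. Let $U$ be the potential \eqref{strip} plus a soft wall $t(x-y)_+^3$. By Proposition~\ref{screen} with $\psi=0$, it suffices to bound $\E\sum_i1/U''(u_i)$ uniformly in $t$.

Put $b=-\ell/\kappa$ and $s_i=(b-u_i)_+$. Then $1/U''(u_i)\le C(\kappa^{-2}+s_i^2)$, so it suffices to show $\E\sum_is_i^2\le C_\ell$. For $u<b$,
\[
2-U'(u)=\frac\beta2-\frac{\beta\ell^2}{|u|}\ge\frac\beta2-\frac{\beta\ell^2}{b-u}.
\]
Apply Lemma~\ref{radial}(c) with $\chi(u)=-(b-u)_+^3$, using the middle expression in \eqref{M}. This gives
\[
\frac\beta2\,\E\sum_{i,j}\min(s_i,s_j)^3\le(3+\beta\ell^2)\,\E\sum_is_i^2 .
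\]
Let $\nu(s)=\#\{i:s_i>s\}$. For any $B>0$ we have $2\nu s\le2\nu^2s^2/B+B\,\mathbf 1_{s\le B}$. Integration over $s>0$ gives
\[
\sum_is_i^2\le B^2+\frac2{3B}\sum_{i,j}\min(s_i,s_j)^3 .
\]
For $B$ large in terms of $\ell$ and $\beta$, the last two displays imply $\E\sum_is_i^2\le2B^2$. This proves \eqref{S}.

\subsection{The kernel}

The gas is invariant under rotations. Averaging over them, we get $\mathcal E(J)=\mathcal E(K)$, where
\[
K(u+\ii\theta)=\Big(1-\frac\theta{2\pi}\Big)J(u+\ii\theta)+\frac\theta{2\pi}J(u+\ii\theta-2\pi\ii),\qquad0\le\theta<2\pi .
\]
The function $K$ is continuous and even on the cylinder, and it grows linearly in $|u|$. Put
\[
q(u,\theta)=\partial_\theta\big[h(\zeta/m)\big]=\frac{\sin(\theta/m)}{2m\,(\cosh(u/m)-\cos(\theta/m))},\qquad
\lambda(u)=\frac1\pi\int_0^{2\pi}q(u,\theta)\,d\theta .
\]
Uniformly in $m\ge2$ and $0\le\theta\le2\pi$,
\[
0\le q(u,\theta)\le\frac{C\theta}{u^2+\theta^2},\qquad0\le\lambda(u)\le C\ln\Big(1+\frac{4\pi^2}{u^2}\Big).
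\]
The function $J$ is harmonic for $|\theta|<2\pi$, and $h$ is $2\pi\ii$-periodic. Differentiating, and computing the jump of $\partial_\theta K$ across $\theta=0$, we find
\[
\nabla^2K=\frac{q(u,\theta)+q(u,2\pi-\theta)}\pi-\lambda(u)\,\delta(\theta).
\]
There is no atom at the origin, because $|\nabla K|$ diverges only logarithmically there. The measure $|\nabla^2K|$ has total mass at most $C$. It gives mass at most $C\eta\ln(1/\eta)$ to any disk of small radius $\eta$.

Let $\gamma_\eta$ be a fixed smooth radial probability density, rescaled to have support of radius $\eta/2$. Put $K_\eta=K*\gamma_\eta*\gamma_\eta$. Then $K_\eta-K=G_\eta*\nabla^2K$, for a function $G_\eta$ with $0\le G_\eta(\zeta)\le\frac1{2\pi}\ln_+(\eta/|\zeta|)$. The negative part of $\nabla^2K$ is carried by the line $\theta=0$, and the $\theta$-integral of $\nabla^2K$ is $\lambda$. Consequently,
\[
K-K_\eta\le C\eta\ln(1/\eta)\,\mathbf 1_{|\theta|\le\eta},\qquad\int(K_\eta-K)\,d\theta\le C\eta^2\ln(1/\eta),
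\]
where now $\theta\in[-\pi,\pi]$. Let $\chi\ge\mathbf 1_{[-1,1]}$ be a fixed smooth even function of compact support. Then
\[
\tilde K:=K_\eta+C\eta\ln(1/\eta)\,\chi(\theta/\eta)\ge K .
\]
Since $\rho$ is uniform in $\theta$,
\begin{equation}\label{major}
\mathcal E(K)\le\mathcal E(\tilde K)+\iint(\tilde K-K)\,d\rho\,d\rho\le\mathcal E(\tilde K)+Cn^2\eta^2\ln(1/\eta).
\end{equation}

The quantity $\mathcal E(\tilde K)$ is the mean $\tilde K$-energy of the measure $\sum_i\delta_{\zeta_i}-\rho$, which has total mass zero. We bound it in Fourier space using \eqref{S}. For the second part of $\tilde K$, this gives $\mathcal E(\chi(\theta/\eta))\le C_\ell\,\eta^{-2}$. For the first part,
\[
|\mathcal E(K_\eta)|\le C\sum_k\int\big|\widehat{\nabla^2K_\eta}(k,\xi)\big|\,\frac{\mathcal S(k,\xi)}{k^2+\xi^2}\,d\xi
\le C_\ell\,\|\gamma_\eta*\nabla^2K\|_2\,\|\gamma_\eta\|_2 .
\]
Here $\|\gamma_\eta\|_2\le C/\eta$. The function $\gamma_\eta*\nabla^2K$ has $L^1$ norm at most $C$ and supremum norm at most $C\eta^{-1}\ln(1/\eta)$. So \eqref{major} yields
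\[
\mathcal E(J)\le C_\ell\big(\eta^{-3/2}+n^2\eta^2\big)\ln(1/\eta).
\]
The choice $\eta=n^{-4/7}$ gives $\mathcal E(J)\le C_\ell\,n^{6/7}\ln n$. \qed

\section{Bounds on the free energy of the strip}\label{app:free}

We prove Lemma~\ref{free}. Since $Z_n(y)$ increases with $y$, it suffices to treat $y\in[-\ell/5,-1]$ and $y=\infty$. Put $Y=|y|\ln|y|$ in the first case and $Y=0$ in the second. In this appendix $n$ is large, and implicit constants depend only on $\beta$.

Let $s_j=(n-j+\frac12)/\kappa\in(0,2\ell)$ for $1\le j\le n$, and define
\[
\Lambda_y(s)=\max_{x\le y}\big(-\beta sx-\Phi(x)\big),\qquad
f_j(x)=\mathbf 1_{x\le y}\,e^{\frac2\beta(-\beta s_jx-\Phi(x)-\Lambda_y(s_j))},\qquad w_j=\int f_j .
\]
By the Vandermonde formula, \eqref{Zn} becomes
\begin{equation}\label{slater}
Z_n(y)=I\prod_je^{\Lambda_y(s_j)}w_j^{\beta/2},\qquad I=\frac1{n!}\int|\mathcal D|^\beta\prod_idx_i\frac{d\theta_i}{2\pi},\qquad\mathcal D=\det\Big(\sqrt{f_j(x_i)/w_j}\;e^{\ii j\theta_i}\Big).
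\end{equation}
Orthogonality in the angles gives, for every function $g\ge0$,
\begin{equation}\label{orth}
\frac1{n!}\int|\mathcal D|^2\prod_ig(x_i)\,dx_i\frac{d\theta_i}{2\pi}=\prod_j\frac1{w_j}\int gf_j .
\end{equation}

\subsection{The functions $f_j$}

Each $f_j$ is log-concave, with maximum $1$ at a point $x_j^*$. If $f_j(x)=e^{-a}$, log-concavity gives $w_j\ge|x-x_j^*|/(1+a)$. Hence
\begin{equation}\label{lc}
f_j(x)\le e^{1-|x-x_j^*|/w_j}.
\end{equation}
Call $j$ \emph{pushed} if $s_j\le-y$, and \emph{free} otherwise. Put $\lambda_j=n/(j-\frac12)$, so that $\sum_j\ln\lambda_j=O(n)$.

If $j$ is pushed, then $x_j^*=y$ and $f_j(y-t)=e^{-2(|y|-s_j)t-t^2}$ for $0\le t\le1$. So $w_j$ is comparable to $(1+|y|-s_j)^{-1}$.

If $j$ is free, then $x_j^*$ solves $\Phi'(x)=-\beta s_j$, and $|x_j^*|\le\ell\lambda_j$. We have $\Phi''\le\beta$ everywhere, and $\Phi''\ge\beta/(4\lambda_j^2)$ within distance $\lambda_j$ of $x_j^*$. Therefore
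\begin{equation}\label{freej}
c\le w_j\le C\lambda_j,\qquad f_j(x)\le e^{-(s_j+\Phi'(x)/\beta)^2}.
\end{equation}
The last bound holds because a nonnegative function $\varphi$ on $\R$ with $\varphi''\le1$ satisfies $\varphi\ge(\varphi')^2/2$. Summing over $j$, we get
\begin{equation}\label{sumw}
\sum_{j\text{ pushed}}\ln w_j=-\kappa Y+O(n),\qquad\sum_{j\text{ free}}\ln w_j=O(n).
\end{equation}

\subsection{The integral $I$}

We claim that
\begin{equation}\label{I}
\ln I=\Big(\frac\beta2-1\Big)\big(n\ln\kappa+2\kappa Y\big)+O(n).
\end{equation}

For the lower bound, let $\mathcal K=\kappa^{-1}\sum_jf_j/w_j$. Hadamard's inequality gives $|\mathcal D|^2\le\prod_i\kappa\mathcal K(x_i)$. Since $\beta\le2$, it follows that $|\mathcal D|^\beta\ge|\mathcal D|^2\prod_i(\kappa\mathcal K(x_i))^{\beta/2-1}$. By \eqref{orth} and Jensen's inequality,
\[
\ln I\ge\Big(\frac\beta2-1\Big)\Big(n\ln\kappa+\kappa\int\mathcal K\ln\mathcal K\Big).
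\]
Write $\mathcal K=\mathcal K_1+\mathcal K_2$, where $\mathcal K_1$ collects the pushed indices. For finite $y$, the function $\mathcal K_1$ has mass $|y|+O(1/\kappa)$ and is bounded by $Cy^2$. The function $\mathcal K_2$ has mass at most $2\ell$, and it is bounded by $C$ because of \eqref{freej}. By convexity,
\[
\int\mathcal K\ln\mathcal K\le\int\mathcal K_1\ln(2\mathcal K_1)+\int\mathcal K_2\ln(2\mathcal K_2)\le2Y+C\ell .
\]
This gives the lower bound in \eqref{I}.

For the upper bound, let
\[
g(x)=(1+|x|/\ell)^{-2}+\big(|y|^{-1}+|x-y|\big)^{-2},
\]
with the second term omitted if $y=\infty$. Then $\int g\le C\ell$. By H\"older's inequality and \eqref{orth},
\[
I\le\Big(\frac{n!}{(C\ell)^n}\Big)^{\beta/2-1}\prod_j\Big(\frac1{w_j}\int g^{1-2/\beta}f_j\Big)^{\beta/2}.
\]
We have $n!/(C\ell)^n\ge(c\kappa)^n$. By \eqref{lc}, the $j$-th factor of the product is at most $Cw_j^{2-\beta}$ if $j$ is pushed, and at most $C\lambda_j^2$ if $j$ is free. With \eqref{sumw}, this proves \eqref{I}.

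\subsection{End of the proof}

Combining \eqref{slater}, \eqref{sumw} and \eqref{I}, we obtain
\[
\ln Z_n(y)=\sum_j\Lambda_y(s_j)+\Big(\frac\beta2-1\Big)n\ln\kappa-\Big(2-\frac\beta2\Big)\kappa Y+O(n).
\]
The explicit form of $\Phi$ gives $|\Lambda_y(s_j)|\le C\ell^2(1+\ln\lambda_j)$. So $a_n(y)$ is bounded in $n$. For $-\ell/5\le y\le-1$ and $0<s<2\ell$, we have
\[
\Lambda_\infty(s)-\Lambda_y(s)=\frac\beta2(|y|-s)_+^2 .
\]
The points $s_j$ have spacing $1/\kappa$. Therefore
\[
\phi_{\ell,n}(y)=\frac1\kappa\ln\frac{Z_n(\infty)}{Z_n(y)}=\frac\beta2\int_0^{|y|}(|y|-s)^2ds+\Big(2-\frac\beta2\Big)Y+O(\ell)+o(1),
\]
which proves Lemma~\ref{free}. \qed

\end{document}
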